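# Greedy but not Smooth: The Limits of Robust Influence Maximization Against a Greedy Benchmark

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust influence maximization seeks a distribution over seed sets which competes with a benchmark for every value of the unknown propagation probabilities. Wilder, Yadav, Immorlica, Rice and Tambe use the greedy algorithm as the benchmark. For a constant number of edge types, they state a polynomial time $(1-1/e)$-approximation, up to an additive $\epsilon$. We show that if the benchmark uses exact marginal gains, this guarantee is unattainable unless P = NP (NP = RP for randomized algorithms). Given an oracle for expected spread, the best possible ratio is $(1-1/e)^2$. The lower bound holds when all edges share one probability, confined to any fixed interval of positive length, and near-optimal seed sets for all its values are supplied. The proof makes greedy read a truth assignment from that probability and evaluate a formula on it. We also recover the ratio $1-1/e$ when the benchmark is the expected spread of greedy run on polynomially many samples.

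**Keywords:** Robust influence maximization, greedy algorithm, hardness of approximation

## 1. INTRODUCTION

An organization which recruits peer leaders in a social network rarely knows how persuasive they will be. A natural goal is to do nearly as well as it would have done with that knowledge. Optimal seed sets are NP-hard to find, so the usual point of comparison is the set which the greedy algorithm would choose under the true parameters [3, 8].

Wilder et al. [17] turn this comparison into a zero sum game, motivated by HIV prevention among homeless youth. Edges fall into a few types, and an adversary picks each type's probability from an interval. Their algorithms replace the intervals by a grid and approximately solve the resulting finite game. Their main theorem states a ratio of $1-1/e$, which would mean that robustness costs nothing in approximability. We determine what it does cost, through three results.

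First, the greedy benchmark can be *programmed*. With exact marginal gains and one edge type, greedy can alternate exponentially many times between nearly optimal and nearly $1-1/e$ of optimal as the probability varies. The adversary's best response is NP-hard to approximate within any constant factor below $e/(e-1)$ (Theorem 1).

Second, this moves the *approximation threshold* of the game from $1-1/e\approx0.632$ to $(1-1/e)^2\approx0.400$, assuming NP ≠ RP and an oracle for expected spread (Theorems 2 and 3). Thus Theorem 1 of [17] fails for exact greedy unless P = NP. Its algorithm nevertheless achieves the best possible ratio. If the influencer may use $\beta$ times as many seeds, for a fixed integer $\beta$, the threshold is $(1-1/e)(1-e^{-\beta})$.

Third, the guarantee can be *repaired*. The ratio $1-1/e$ is achievable against the expected spread of greedy run on polynomially many simulated cascades (Theorem 4).

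**Overview of our approach:** We give greedy pairs of nearly tied nodes. Its choices within the pairs spell out a truth assignment determined by the unknown probability, and then evaluate a formula on it. If the formula is satisfied, greedy goes on to a nearly optimal solution. Otherwise it is drawn into its classical worst case. The influencer must spend her budget where greedy does well, and finding that place requires solving the formula. This costs one factor of $1-1/e$. The hardness of maximum coverage costs the other.

## 2. ROBUST INFLUENCE MAXIMIZATION

**Problem overview:** We study the nondynamic game of [17, Section 5]. The network is a directed graph with $n$ nodes and $m$ edges. Each edge has a type from a set $\Theta$ of constant size, and each type has an interval of possible propagation probabilities. Let $\mathcal P$ be the product of these intervals. The influencer selects $K$ seeds, all of whom attend, and the adversary selects $\theta\in\mathcal P$.

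**Influence model:** Seeds are influenced at time 0. In each of the steps $1,\dots,T$, every previously influenced node tries to influence each out-neighbor. Attempts succeed independently, with the probability of the edge's type. Let $g_S(\theta)$ be the expected number of nodes influenced after step $T$. It is monotone and submodular in $S$. Our proofs also apply to the classical independent cascade model [11], in which each edge is tried once.

**Objective formalization:** Write $c=1-1/e$ and $g_{OPT}(\theta)=\max_{|S|=K}g_S(\theta)$. Greedy adds a node of largest exact marginal gain $K$ times, breaking ties by any fixed order. Its spread $g_G$ satisfies $c\,g_{OPT}\le g_G\le g_{OPT}$ [13]. For a mixed strategy $x$, let
$$g_x(\theta)=\mathbb E_{S\sim x}[g_S(\theta)],\qquad R_G(x,\theta)=\frac{g_x(\theta)}{g_G(\theta)}.$$
The value of the game is $v_G=\sup_x\inf_{\theta\in\mathcal P}R_G(x,\theta)$, where $x$ ranges over distributions on sets of size $K$.

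**DEFINITION 1** ([17]). *A mixed strategy $x$ is $(\alpha,\epsilon)$-minimax robust if $R_G(x,\theta)\ge\alpha v_G-\epsilon$ for all $\theta\in\mathcal P$.*

Algorithms output $x$ as a list of sets and probabilities. They may query $g_S(\theta)$ at rational $\theta$. On our hard instances such queries can be answered in polynomial time, so the lower bounds hold with or without this oracle.

## 3. DISCONTINUITY

The spread of a fixed seed set is smooth. If we couple the $mT$ possible attempts under $\theta$ and $\theta'$, the two cascades differ with probability at most $mT\|\theta-\theta'\|_\infty$. Hence
$$|g_S(\theta)-g_S(\theta')|\le nmT\,\|\theta-\theta'\|_\infty. \tag{1}$$
The same bound holds for $g_{OPT}$, which is a maximum of such functions. Lemma 1 of [17] asserts a Lipschitz bound for $g_G$ as well, and their discretization (Lemma 2) depends on it. However, two nodes with equal marginal gain can lead greedy to different final values.

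**Example 1:** Take one edge type, $T=1$ and $K=3$. There are twelve sinks and four other nodes:
$$y\to\{1,\dots,6\},\quad u\to\{5,\dots,9\},\quad w\to\{7,\dots,10\},\quad v\to\{10,11,12\}.$$
Greedy first takes $y$. The gains of $u$ and $w$ are then $1+\theta(5-2\theta)$ and $1+4\theta$. Just below $\theta=1/2$, greedy takes $u$ and then $v$, and its spread tends to $9.5$. Just above $1/2$, it takes $w$, and its spread tends to $9.25$. So $g_G$ is not continuous.

A few jumps would be harmless, since we could locate them and refine the grid. We will show that no efficient refinement works in general unless P = NP.

## 4. RELATED WORK

Three lines of work bear on our results. The first is robust influence maximization. He and Kempe [8] and Chen et al. [3] study ratio objectives. He and Kempe note that replacing the optimum by greedy changes the objective by at most a factor $c$. They also prove strong hardness for a single seed set, using many scenarios or an independent interval for each edge. Our lower bound concerns mixed strategies and one unknown number. Kalimeris et al. [9] discretize a low-dimensional parameter for the unnormalized objective. That objective is smooth, so their result is unaffected.

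The second is robust optimization over an explicit list of submodular functions. There, mixed strategies achieve the ratio $c$ up to a small error [2, 10]. In particular, our game has ratio $c$ on any explicit finite set of parameters, so the additional loss comes entirely from the interval. Wilder [16] obtains a $c^2$ guarantee for submodular games with large adversary strategy spaces. That is an algorithmic bound for a different setting. We know of no earlier hardness beyond Feige's factor $c$ [6] for the game of [17] with constantly many types.

The third supplies ideas for our proofs. Exponentially long solution paths are known for other parametric problems, such as the Lasso [12]. Disser and Skutella [4] show that the simplex method can solve NP-hard problems implicitly during its run. Our way of reading bits is a signed version of expansion in a non-integer base [15]. The rows and columns below adapt the standard tight example for greedy [13]. The pruning of prefixes in Theorem 2 comes from work on membership comparable sets [1, 14].

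## 5. PROGRAMMING THE GREEDY BENCHMARK

All networks in this section have one edge type, with $\theta\in[a,b]$ for fixed rationals $0<a<b<1$. Fix integers $N,\beta\ge1$ and a constant $\eta\le1/1000$ with $1/\eta$ an integer. Polynomial bounds may depend on all of these. The constants hidden in $O(\eta)$ depend only on $\beta$.

**Scales:** We first let $\theta$ determine which part of the network matters. Put $\tau_i=a+i(b-a)/N$. Call $[\tau_{j-1},\tau_j]$ *cell* $j$, and let the *window* $I_j$ be its closed middle third. Say that $i$ is *near* $j$ if $|i-j|\le1$.

For an integer $L$, choose positive integers $W_1,\dots,W_N$ with $W_{i+1}/W_i=\tau_i^{-L}$, and define
$$h_i(\theta)=W_i\theta^{Li},\qquad \lambda_i=\frac{h_i}{h_1+\dots+h_N},\qquad \bar\lambda_j=\sum_{i\text{ near }j}\lambda_i .$$
We have $h_{i+1}/h_i=(\theta/\tau_i)^L$. So a large enough constant $L$ gives
$$\lambda_j\ge1-\eta\ \text{ on } I_j,\qquad \bar\lambda_j\ge1-\eta\ \text{ on cell } j. \tag{2}$$
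Fix such an $L$ and set $T=LN+2$. When $N=1$ we take $L=1$ and $T=3$.

We describe networks in terms of *top nodes*, *items* and *sensors*. Top nodes have no incoming edges. An item has a rational weight in $[0,1]$, a scale $i\in[N]$, and a set of top nodes called its owners. Let $F_\theta(S)$ be the sum, over items with an owner in $S$, of the weight times $\lambda_{\text{scale}}(\theta)$.

A *neutral* item stands for $N$ items with the same weight and owners, one of each scale. When covered, it contributes exactly its weight at every $\theta$. A sensor is a sink whose in-neighbors are top nodes. Sensors do not count in $F_\theta$, and serve only to decide ties.

**LEMMA 1.** *Given top nodes, items, sensors, an integer $K'$ and $\delta\in(0,1)$, we can replace each item by a subgraph so that, for some function $Z>0$,*
$$|g_S(\theta)/Z(\theta)-F_\theta(S)|\le\delta\qquad\text{for all }\theta\in[a,b]\text{ and }|S|\le K'.$$
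*The subgraphs are disjoint, receive edges only from their owners, and have no outgoing edges. Items of equal weight and scale get identical subgraphs. The construction takes time polynomial in the input size, $K'$ and $1/\delta$. For rational $\theta$, every $g_S(\theta)$ can be computed exactly in polynomial time.*

PROOF. Let $n_0$ be the total number of top nodes, items and sensors. Put $\rho=\delta/(2n_0)$. Choose $B=O(\log(1/\rho))$ with $(1-a^T)^B\le\rho$, and let $A=\lceil TB/(\rho a^T)\rceil$.

A *tower* of scale $i$ has $T$ layers. The first $T-1-Li$ layers have $B$ nodes each, the next $Li$ have one node each, and the last has $AW_i$ leaves. Every node has an edge to every node of the next layer. Every owner has an edge to every node of the first layer.

Suppose first that all seeds are top nodes. A tower with no seeded owner is never reached. If an owner is seeded, then $B$ internally disjoint paths lead from it to the first one-node layer. That node is therefore reached without delay with probability at least $1-\rho$.

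Leaves have depth exactly $T$, so they can only be reached without delay. Conditioned on the event above, each leaf is reached with probability $\theta^{Li}$. The tower has at most $TB\le\rho Ah_i$ other nodes. Its expected number of influenced nodes is thus within a factor $1\pm\rho$ of $Ah_i$.

Replace an item of weight $w$ by $\lceil\Lambda w\rceil$ towers of its scale, and put $Z=\Lambda A\sum_ih_i\ge\Lambda$. After division by $Z$, each item has error at most $\rho+1/\Lambda$. Each top node or sensor contributes at most $1/\Lambda$. A seed inside a tower adds at most $n_1/\Lambda$, where $n_1$ is the largest tower size. The total error is at most $\delta/2+(n_0+K'n_1)/\Lambda$, so $\Lambda=\lceil2(n_0+K'n_1)/\delta\rceil$ suffices.

Finally, each sensor and each tower can be evaluated separately. A tower has $O(\log n)$ nodes besides its leaves. The cascade on those nodes and any one leaf is a Markov chain with polynomially many states, run for $T$ steps. □

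**Sign programs:** Let $z=z(\theta)=(1-\theta)^T$, or $z=1-\theta$ in the classical model. A sensor with $\ell$ seeded in-neighbors stays uninfluenced with probability $z^\ell$. Sensors will let greedy carry out the following kind of computation.

A *program* of length $t_0$ is a list of integer polynomials $P_{t,u}$, for $0\le u<t\le t_0$. A *run* at $z$ is a sequence of signs $\sigma_0=+1,\sigma_1,\dots,\sigma_{t_0}$ in which $\sigma_t$ is the sign of
$$\Delta_t=\sum_{u<t}P_{t,u}(z)\,\sigma_u .$$
Either sign is allowed if $\Delta_t=0$. The *output* is $\sigma_{t_0}$. The size of a program is its length, plus its largest degree, plus the sum of the absolute values of its coefficients. We identify $+1$ with true.

**LEMMA 2.** *Given CNF formulas $\phi_1,\dots,\phi_N$ on $r$ variables, we can construct in polynomial time a program of polynomial size with the following properties.*

*(a) If a run at $z(\theta)$ has output $+1$, then $\theta\in I_j$ for some $j$ with $\phi_j$ satisfiable.*

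*(b) For every $j$ and $\xi\in\{\pm1\}^r$, there is a point $\theta_{j,\xi}\in I_j$ at which every run outputs $\phi_j(\xi)$. For fixed $j$, these points are strictly monotone in the lexicographic order of $\xi$.*

PROOF. Let $[z_j^-,z_j^+]$ be the image of $I_j$ under $z$. Its endpoints are rational constants, so two signs can test $z\ge z_j^-$ and $z\le z_j^+$.

Choose an integer affine function $Y_j$ with $Y_j(z_j^-)\le-1$ and $Y_j(z_j^+)\ge1$. Choose a constant $q$ with $z(\theta)^q\le1/3$ on $[a,b]$. For each $j$, include $r$ signs, numbered here from 1 to $r$, with
$$\Delta_t=Y_j(z)-\sum_{1\le u<t}\sigma_uz^{qu}.$$

The OR of signs $s_1,\dots,s_p$ is the sign of $\sum s_i+p-1$, and their AND is the sign of $\sum s_i-p+1$. Neither expression can vanish, and negation is a change of coefficient. So the program can output whether, for some $j$, both window tests pass and the $j$th group of signs satisfies $\phi_j$. This gives (a).

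For (b), let $D_\xi(z)=Y_j(z)-\sum_{u=1}^r\xi_uz^{qu}$. The sum has absolute value below $1/2$, so $D_\xi$ is negative at $z_j^-$ and positive at $z_j^+$. Define $\theta_{j,\xi}$ by letting $z(\theta_{j,\xi})$ be the first zero of $D_\xi$ in this interval.

At this point, if the first $t-1$ signs agree with $\xi$, then $\Delta_t=\sum_{u\ge t}\xi_uz^{qu}$. The first term outweighs all the others, so $\sigma_t=\xi_t$. The point is interior to $I_j$ and outside every other window. Hence the output is $\phi_j(\xi)$.

If $\xi$ precedes $\xi'$ lexicographically, then $D_\xi>D_{\xi'}$ throughout the interval. So the first zero of $D_\xi$ comes strictly earlier. □

**The network:** The construction takes three inputs:

- a program of length $t_0$ whose degrees are less than $d$;
- a multiple $k$ of $1/\eta$ with $\eta k\ge d+t_0$;
- a nonempty family $\mathcal F$ of subsets of a set $U$, each of size $|U|/k$.

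Append to the program $20\eta k$ signs, called *switches*, each of which copies the output. Let $C=d+t_0+20\eta k\le21\eta k$. The budget is $K=C+k$.

*Main part.* Write $\mu_s=(1-1/k)^s$ and $\kappa=1-\mu_k$. Then $c\le\kappa\le c+\eta$, and $\mu_s\ge1/e$ for $s<k$. For each scale, create one item for every point of
$$U\times\{0,1\}\times[k]\times[k+1].$$
The weights form a product probability measure. The first coordinate is uniform, and the second equals 1 with probability $\kappa$. The third coordinate, the *row*, is uniform. The fourth, the *column*, equals $s\le k$ with probability $\mu_{s-1}/k$ and equals $k+1$ with probability $\mu_k$.

For each *label* $j\in[N]$, *index* $s\in[k]$ and $X\in\mathcal F$, we have the following top nodes.

- $\mathrm{col}(j,s)$ owns column $s$ at every scale near $j$.
- $\mathrm{row}(j,s,X)$ owns row $s$ at every scale near $j$. At every other scale, it owns the points whose first two coordinates lie in $X\times\{1\}$.

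Let $f_i(S)$ be the weight of the main items of scale $i$ covered by $S$. Each node covers weight at most $1/k$ at each scale.

*Control part.* There are $C$ positions. Each of the first $d$ has one top node, called an *anchor*. The remaining positions correspond in order to the signs $t\ge1$ of the extended program, and each has two top nodes $y_t^+$ and $y_t^-$. The nodes at position $p$ jointly own a neutral item of weight $(5-p/C)/k$. At switch positions this weight is reduced by $1/(5k)$.

For each switch $t$ and index $s$, create two neutral *bonus* items of weight $1/(5k^2)$. One is owned by $y_t^+$ and all column nodes of index $s$. The other is owned by $y_t^-$ and all row nodes of index $s$. Thus each switch node owns bonus weight $1/(5k)$, and each row or column node owns bonus weight $4\eta/k$.

*Sensors.* Write each $P_{t,u}$ as a sum of terms $\pm z^\ell$. For a term $+z^\ell$, create two sensors, both with edges from the first $\ell$ anchors. The first also has edges from $y_t^+$ and $y_u^-$, and the second from $y_t^-$ and $y_u^+$. When $u=0$, take $y_0^+$ to be the last anchor and omit $y_0^-$. For a term $-z^\ell$, exchange $y_t^+$ and $y_t^-$.

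Apply Lemma 1 with $K'=\beta K$ and $\delta=\eta/(5k^2)$. By *gain* we now mean marginal gain in $F_\theta$. Nodes other than top nodes have gain zero. Since $4\delta<\eta/k^2$, we have the following rule.

> (∗) Greedy never selects a node whose gain is at least $\eta/k^2$ below that of another node.

The neutral items have total weight at most $5C/k+8\eta=O(\eta)$. Hence, for $|S|\le\beta K$,
$$g_S(\theta)/Z(\theta)=\sum_i\lambda_i(\theta)f_i(S)\pm O(\eta). \tag{3}$$
Let $S_j$ consist of $k$ row nodes with label $j$ and distinct indices, padded arbitrarily to size $K$. By (2) and (3),
$$g_{OPT}\le(1+O(\eta))Z\ \text{ on }[a,b],\qquad g_{S_j}\ge(1-O(\eta))Z\ \text{ on cell } j. \tag{4}$$
So a nearly optimal seed set is known for every $\theta$. We now trace what greedy does instead.

**LEMMA 3.** *For every $\theta\in[a,b]$, the first $C$ choices of greedy are the anchors followed by the nodes $y_t^{\sigma_t}$, where $\sigma$ is a run of the extended program at $z(\theta)$.*

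PROOF. Suppose greedy has selected exactly one node at each position before $p$, and nothing else. A node at position $p'\ge p$ has gain $(5-p'/C)/k\ge4/k$. An unselected node at an earlier position has gain at most $1/(5k)$. A row or column node has gain at most $(1+4\eta)/k$. Consecutive positions differ by $1/(Ck)\ge\eta/k^2$, so by (∗) greedy selects a node at position $p$.

Suppose that position holds $y_t^+$ and $y_t^-$. We compare their exact marginal spreads. They own equally many towers of each scale, and none of these towers has a seeded owner yet. The tower contributions are therefore equal.

A sensor with $\ell$ seeded in-neighbors contributes $(1-z)z^\ell$ to the marginal spread of a further in-neighbor. Sensors created for a later sign come in pairs which contribute equally to $y_t^+$ and $y_t^-$. The two sensors for a term $+z^\ell$ of $P_{t,u}$ favor $y_t^+$ by
$$\sigma_u(1-z)(z^\ell-z^{\ell+1})=(1-z)^2z^\ell\sigma_u,$$
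and a term $-z^\ell$ has the opposite effect. The marginal spread of $y_t^+$ minus that of $y_t^-$ is thus exactly $(1-z)^2\Delta_t$. □

Call $\theta$ *accepted* if this run has output $+1$, and *rejected* otherwise.

**LEMMA 4.** *If $\theta$ is rejected, then $g_G(\theta)\le(c+O(\eta))Z(\theta)$. If $\theta$ is accepted and $\lambda_j(\theta)\ge1-\eta$ for some $j$, then $g_G(\theta)\ge(1-O(\eta))Z(\theta)$.*

PROOF. After the control positions, $k$ choices remain. Every unselected control node now has gain at most $1/(5k)$.

Suppose $\theta$ is rejected. The switches have covered all row bonuses and no column bonuses. We claim that the $s$th remaining choice is a column node of index $s$ whose label $j$ satisfies $\bar\lambda_j\ge1-2\eta$.

Assume this for the earlier choices. For $s'\ge s$, the gain of $\mathrm{col}(j,s')$ is exactly $(\bar\lambda_j\mu_{s'-1}+4\eta)/k$. By (2), $\max_j\bar\lambda_j\ge1-\eta$. So the best column node of index $s$ has gain at least $(\mu_{s-1}+3\eta)/k>1/(ek)$. We compare it with the alternatives.

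- A column node of larger index has gain smaller by at least $(1-\eta)\mu_{s-1}/k^2\ge1/(3k^2)$.
- A column node of index $s$ with $\bar\lambda_j<1-2\eta$ has gain smaller by at least $\eta/(ek)$.
- A column node of smaller index has gain at most $2\eta/k$.
- A row node covers at most a $1/k$ fraction of the uncovered weight at each scale, because the column is independent of the other coordinates. The earlier choices leave $\sum_i\lambda_i(1-f_i)\le\mu_{s-1}+2\eta$. So its gain is at most $(\mu_{s-1}+2\eta)/k$.

Rule (∗) proves the claim. Greedy therefore covers only the first $k$ columns, and $f_i\le\kappa$ at every scale. Now apply (3).

Suppose instead that $\theta$ is accepted and $\lambda_j\ge1-\eta$. The switches have covered all column bonuses and no row bonuses. We claim that greedy selects row nodes with distinct indices and labels near $j$.

If it has done so until now, another such node has gain at least $(1-\eta+4\eta)/k$. A column node has gain at most $1/k$. A row node with label not near $j$ has gain at most $(\kappa+5\eta)/k\le1/k$. A row node with label near $j$ and a used index has gain at most $\eta/k$. Rule (∗) again proves the claim. At the end $f_j=1$, and (3) completes the proof. □

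A single scale already shows that the adversary cannot be restricted to a small grid.

**THEOREM 1.** *Fix $\gamma>0$ and rationals $0<a<b<1$. The following hold for networks with one edge type, $T=3$ and $\mathcal P=[a,b]$.*

*(a) For every $r$, there are a network of size $\mathrm{poly}(r)$ and $2^r$ increasing values of $\theta$ at which $g_G/g_{OPT}$ is alternately at least $1-\gamma$ and at most $c+\gamma$.*

*(b) For every $r$, there are a network of size $\mathrm{poly}(r)$, a seed set $S$ and a point $\theta_0\in\mathcal P$ with $R_G(S,\theta_0)\le1+\gamma$, while $R_G(S,\theta)\ge1/c-\gamma$ at every rational $\theta\in\mathcal P$ with denominator below $(1-a)^{-r/12}$.*

*(c) If $\gamma<1/4$, then given a network and a seed set $S$, it is NP-hard to distinguish $\inf_\theta R_G(S,\theta)\le1+\gamma$ from $\inf_\theta R_G(S,\theta)\ge1/c-\gamma$.*

PROOF. Take $N=1$, so that $\lambda_1=1$. Let $\mathcal F$ be the singletons of $[k]$, and let $S=S_1$. For small $\eta$, Lemma 4 and (4) give the following. At accepted points, $g_G/g_{OPT}\ge1-\gamma$ and $R_G(S,\theta)\le1+\gamma$. At rejected points, $g_G/g_{OPT}\le c+\gamma$ and $R_G(S,\theta)\ge1/c-\gamma$.

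For (a), apply Lemma 2 to the formula $\phi_1(\xi)=\xi_r$, which alternates in lexicographic order. For (c), apply it to an arbitrary CNF formula. Some point is accepted exactly when the formula is satisfiable.

For (b), fix an integer quadratic $Q$ with an irrational root $z(\theta_0)$, where $\theta_0\in(a,b)$. Use the program with one sign and $\Delta_1=z^r-Q(z)^2$. It accepts $\theta_0$. If $\theta$ has denominator $D$, then $|Q(z)|\ge D^{-6}$, since $Q$ has no rational root. So $\Delta_1\le(1-a)^r-D^{-12}<0$ in the stated range of $D$. □

Part (b) shows unconditionally that the regular grid in Lemma 2 of [17] can require $2^{n^{\Omega(1)}}$ points for constant $\epsilon$.

## 6. THE APPROXIMATION THRESHOLD

Hardness of the adversary's best response does not by itself prevent the influencer from finding a good strategy. We now rule out every efficient algorithm for the influencer. Write $\alpha_\beta=c(1-e^{-\beta})$.

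We use Feige's theorem [6] in the form proved by Ezra et al. [5, Proposition 3.2]. For any constants $t_{\max}>1$ and $0<\eta<1/e$, a polynomial time reduction maps a formula $\phi$ to an integer $k$ and a family $\mathcal F$ of subsets of a set $U$, each of size $|U|/k$, such that:

- if $\phi$ is satisfiable, some $k$ members of $\mathcal F$ cover $U$;
- otherwise, for every $t\le t_{\max}$, any $tk$ members cover at most a fraction $1-e^{-t}+\eta$ of $U$.

Taking $e^{-t_{\max}}\le\eta$ makes the second statement true for all $t\ge0$. Both statements survive taking disjoint copies of the system and multiplying $k$ accordingly, because $1-e^{-t}$ is concave. So we may assume that $k$ meets the requirements of Section 5.

**THEOREM 2.** *Fix $\gamma\in(0,1)$, an integer $\beta\ge1$ and rationals $0<a<b<1$. There are constants $T$ and $N$ for which the following holds. Consider instances with one edge type, horizon $T$ and $\mathcal P=[a,b]$, under two promises:*

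*(i) the input includes $N$ seed sets of size $K$, and for every $\theta$ one of them has spread at least $(1-\gamma)g_{OPT}(\theta)$;*

*(ii) some seed set $S^*$ of size $K$ has $R_G(S^*,\theta)\ge1-\gamma$ for all $\theta$.*

*Suppose a polynomial time algorithm finds a mixed strategy $x$, on sets of size at most $\beta K$, with $R_G(x,\theta)\ge\alpha_\beta+\gamma$ for all $\theta$. Then P = NP. If the algorithm is randomized and succeeds with probability at least $2/3$, then NP = RP.*

PROOF. Fix $N>24\beta/\gamma$, and take $\eta$ sufficiently small in terms of $\gamma$ and $\beta$. Let $\phi$ be a CNF formula on $r$ variables. We show how to decide whether it is satisfiable.

*One query.* Take $N$ partial assignments, and let $\phi_j$ be $\phi$ together with unit clauses imposing the $j$th one. Build the network of Section 5 from the program for $\phi_1,\dots,\phi_N$ and the set system for $\phi$. Promise (i) holds by (4).

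For a seed set $S$, let $\mathrm{cov}(S)$ be the fraction of $U$ covered by the sets $X$ of its row nodes. Let $\nu_j(S)$ be the number of its row and column nodes with label near $j$, divided by $k$. If $|S|\le\beta K$, then
$$f_j(S)\le\kappa\,\mathrm{cov}(S)+\nu_j(S),\qquad \sum_j\nu_j(S)\le\frac{3\beta K}{k}\le6\beta. \tag{5}$$

Fix a rational $\zeta$ between $1-e^{-\beta}+22\beta\eta$ and $1-e^{-\beta}+23\beta\eta$. Since $\beta K\le\beta k+21\beta\eta k$, such a set $S$ with $\mathrm{cov}(S)>\zeta$ proves that $\phi$ is satisfiable. Call it a *certificate*.

Suppose that exactly one formula $\phi_{j^*}$ is satisfiable. Then so is $\phi$, and some $X_1,\dots,X_k\in\mathcal F$ cover $U$. Let $S^*$ consist of the nodes $\mathrm{row}(j^*,s,X_s)$, padded to size $K$. It has $f_i\ge\kappa$ at every scale, and $f_{j^*}=1$.

At a rejected $\theta$, Lemma 4 and (3) give $R_G(S^*,\theta)\ge1-O(\eta)$. An accepted $\theta$ lies in $I_{j^*}$ by Lemma 2(a), and there (2), (3) and (4) give the same bound. So promise (ii) holds.

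By Lemma 2(b), some $\theta^*\in I_{j^*}$ is accepted. By Lemma 4, $g_G(\theta^*)\ge(1-O(\eta))Z(\theta^*)$. If the support of $x$ contains no certificate, then (2), (3) and (5) give
$$R_G(x,\theta^*)\le\mathbb E_x[f_{j^*}]+O(\eta)\le\alpha_\beta+\mathbb E_x[\nu_{j^*}]+O(\eta).$$
A successful output therefore contains a certificate or satisfies $\mathbb E_x[\nu_{j^*}]\ge\gamma/2$.

*Discarding an assignment.* Run the algorithm $O(\log r)$ times on this network and average the outputs into one strategy $\bar x$. A run which exceeds its time bound or gives a malformed output is replaced by a fixed seed set. If a certificate appears, declare $\phi$ satisfiable. Otherwise, discard the partial assignment $j$ which minimizes $\mathbb E_{\bar x}[\nu_j]$. By (5), this minimum is at most $6\beta/N<\gamma/4$.

If $\phi_{j^*}$ is the only satisfiable formula, then at least half of the runs succeed, except with probability $1/(3Nr)$. In that case we either find a certificate or have $\mathbb E_{\bar x}[\nu_{j^*}]\ge\gamma/4$. So $j^*$ is not discarded.

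*Deciding $\phi$.* Maintain a list of prefixes of assignments, starting with the empty prefix. In each of $r$ rounds, replace every prefix by its two extensions. Then, while the list has at least $N$ entries, apply the discarding step to any $N$ of them. At the end, declare $\phi$ satisfiable exactly when a surviving assignment satisfies it.

An unsatisfiable formula is never declared satisfiable. For a satisfiable formula, we need the list to retain a prefix of some satisfying assignment until a certificate is found. If none or at least two of the $N$ entries examined are such prefixes, any deletion preserves this property. If exactly one is, the argument above protects it.

There are at most $Nr$ deletions, so the total failure probability is at most $1/3$. It is zero for a deterministic algorithm. Lemma 1 answers all oracle queries in polynomial time. □

The matching algorithm starts from the known solution of the finite game [2, 10, 17]. We include the short proof to allow for extra seeds.

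**LEMMA 5.** *Let $\mathcal P^*\subseteq\mathcal P$ be finite, with a given number $H(\theta)\in[1,n]$ for each $\theta\in\mathcal P^*$. Let $v^*$ be the value of the game on $\mathcal P^*$ with budget $K$ and payoff $g_S(\theta)/H(\theta)$. Using the spread oracle, in time $\mathrm{poly}(n,|\mathcal P^*|,1/\delta)$ we can find $x$, on sets of size at most $\beta K$, with $g_x(\theta)/H(\theta)\ge(1-e^{-\beta})v^*-\delta$ on $\mathcal P^*$.*

PROOF. Let the adversary use multiplicative weights on $\mathcal P^*$. Against any distribution, the expected payoff is monotone submodular in $S$, and some set of size $K$ earns at least $v^*$. Greedy with $\min(\beta K,n)$ steps therefore earns at least $(1-e^{-\beta})v^*$ [13]. Payoffs lie in $[0,n]$, so after $O(n^2\log(2|\mathcal P^*|)/\delta^2)$ rounds the adversary's average regret is at most $\delta$ [7]. Return the uniform distribution on the greedy responses. □

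**THEOREM 3.** *For constant $|\Theta|$ and $\beta$, and given the spread oracle, an $(\alpha_\beta,\epsilon)$-minimax robust strategy on sets of size at most $\beta K$ can be computed in time $\mathrm{poly}(n,m,T,1/\epsilon)$.*

PROOF. We may assume $\epsilon<1$. Let $\delta=\epsilon/3$. Take a grid $\mathcal P^*$ such that every $\theta\in\mathcal P$ has a grid point $\theta'$ with $\|\theta-\theta'\|_\infty\le\delta/(nmT)$. All spreads are at least 1, so (1) gives $g_x(\theta)\ge(1-\delta)g_x(\theta')$ and
$$g_G(\theta)\le g_{OPT}(\theta)\le(1+\delta)g_{OPT}(\theta')\le\frac{1+\delta}{c}\,g_G(\theta').$$
Hence, for every $x$,
$$R_G(x,\theta)\ge c(1-2\delta)R_G(x,\theta'). \tag{6}$$
Apply Lemma 5 with $H=g_G$. Restricting the adversary cannot lower the value, so $v^*\ge v_G$. Since $cv_G\le1$, inequality (6) yields $R_G(x,\theta)\ge\alpha_\beta v_G-3\delta$. □

**COROLLARY 1.** *Assume NP ≠ RP and access to the spread oracle. For any fixed number of edge types, the largest $\alpha$ for which $(\alpha,\epsilon)$-minimax robust strategies with $K$ seeds can be found in polynomial time for every $\epsilon>0$ is $(1-1/e)^2$.*

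PROOF. Theorem 3 attains $c^2$. If $\alpha>c^2$, then $\alpha(1-\gamma)-\epsilon\ge c^2+\gamma$ for small $\gamma$ and $\epsilon$. Promise (ii) gives $v_G\ge1-\gamma$, so Theorem 2 applies. □

The ellipsoid algorithm of [17] achieves the ratio $c$ on its grid. By (6), it achieves the optimal ratio $c^2$ on all of $\mathcal P$. Inequality (6) also shows that the gap in Theorem 1(c) is tight.

On the instances of Theorem 2, the greedy benchmark is actually harder to compete with than the optimum. The function $H=\max_jg_{S_j}$ satisfies (1) and is within a factor $1-\gamma$ of $g_{OPT}$. So Lemma 5 on a grid achieves the ratio $(1-\gamma)c$, up to $\epsilon$, for the payoff $g_S/g_{OPT}$.

## 7. A SAMPLED BENCHMARK

Our construction needs greedy to respond to exponentially small differences in marginal spread. Averaging over the noise of simulation removes this behavior.

A *sample* records the outcomes of all $mT$ possible attempts. Run greedy on the average spread over $M$ independent samples drawn under $\theta$. Let $\bar g(\theta)$ be the expected true spread of the set it returns.

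**THEOREM 4.** *Replace $g_G$ by $\bar g$ in Definition 1. For constant $|\Theta|$, and given the spread oracle, a $(1-1/e,\epsilon)$-minimax robust strategy with $K$ seeds can be computed with probability at least $2/3$ in time $\mathrm{poly}(n,m,T,M,1/\epsilon)$.*

PROOF. The quantity $\bar g$ is the expectation of a fixed $[1,n]$-valued function of $M+1$ samples: $M$ to select the seeds and one to evaluate them. Coupling all of the samples gives
$$|\bar g(\theta)-\bar g(\theta')|\le(M+1)nmT\,\|\theta-\theta'\|_\infty .$$
Take a grid of spacing $\delta/((M+1)nmT)$. By Hoeffding's inequality, polynomially many simulations give estimates $H\in[1,n]$ within $\delta$ of $\bar g$ at all grid points, with probability at least $2/3$.

Apply Lemma 5 with $\beta=1$. Exchanging $H$ and $\bar g$, or moving to the nearest grid point, changes each payoff by a factor $1\pm O(\delta)$. Payoffs are at most $n$, so the total additive loss is $O(n\delta)$. Take $\delta$ to be a small multiple of $\epsilon/n$. □

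## 8. CONCLUSION

Against exact greedy, and with an oracle for expected spread, robust influence maximization has approximation threshold $(1-1/e)^2$ unless NP = RP. A single unknown probability suffices for the lower bound, because greedy can use its digits as the input to a computation. The grid algorithm of [17] attains this threshold, and the ratio $1-1/e$ is achievable against the expected spread of sampled greedy. These are worst-case results for the nondynamic game, and they do not bear on the experiments in [17]. The horizon in Theorem 2 grows as $\gamma$ shrinks. We leave open the threshold for one edge type at a fixed small horizon.
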